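# Which Layers Must Be Observed in Noise-Free Cascaded Kernelized Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the noise-free optimization of a cascade of $m$ Lipschitz functions from a Matérn RKHS when only a chosen subset of the intermediate outputs can be measured. We ask how many outputs are needed, and which ones, to match the minimax query complexity of full grey-box feedback within a constant factor. For input dimension $d$, hidden width $p$, and non-integer smoothness $\nu>1$, we find three regimes: (1) when $p<d$, a number of outputs independent of $m$ suffices; (2) when $p=d$, the required number is $\log m/\log\frac{\nu}{\nu-1}+O(1)$, attained at geometrically spaced depths; and (3) when $p\ge 2d$, a constant fraction of all outputs is required. The remaining widths need $\Omega(\log m)$ outputs. For scalar chains, we give nearly matching bounds for every subset of outputs, and the exact growth rate in $m$ under any fixed budget of outputs. In particular, for scalar chains with $d\ge2$, the intermediate outputs save only a constant factor when $\nu<2$, and a factor exponential in $m$ when $\nu>2$.

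## 1 Introduction

Many expensive objectives are the end product of a process with several stages. Grey-box Bayesian optimization exploits this by recording what each stage produces and modeling the stages separately (Astudillo & Frazier, 2021; Kusakawa et al., 2021). Li & Scarlett (2024) proved regret bounds for a noise-free version of the problem, in which each of $m$ layers is $L$-Lipschitz and has bounded norm in a reproducing kernel Hilbert space (RKHS). In their model, every query reveals all $m-1$ intermediate outputs.

Each of these outputs needs its own instrument, so it is natural to ask which of them can be dropped. In this work, we fix the function class, let the learner know its structure, and vary only the set of observed layers.

The answer comes from a competition between two effects. A layer can amplify an upstream error by $L$, which forces the learner to refine its resolution by $L^{1/\nu}$. A layer whose output is hidden can also narrow a downstream peak by $L$, which forces a refinement by the full factor $L$. Early layers have the most amplification ahead of them, so a run of hidden layers is most costly near the input. In wide networks, however, the set of reachable states grows with depth, and the hardest layer moves as the target accuracy changes.

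### 1.1 Related Work

For a single noise-free Matérn function, Bull (2011) established the simple regret rate $T^{-\nu/d}$. The cumulative regret rates conjectured by Vakili (2022) were obtained for GP-UCB up to logarithmic factors by Iwazaki (2025). Liu (2026) describes sharp estimates of Vazquez and Petit for $\nu\ne d$ and settles the case $\nu=d$.

For cascades with all outputs observed, Li & Scarlett (2024) give upper bounds that scale with depth as $(2L)^m$ for chains and $(5L)^m$ for multi-output chains. Their lower bound scales as $(cL)^m$ with $c<1$. Sussex et al. (2023) and Xu et al. (2023) analyze optimistic algorithms for more general networks, again with observations of every unknown node. Exponential slack in these bounds would conceal the effects studied here, so we need bounds whose base is exactly $L$.

The closest works to our question are the following. Buathong et al. (2024) design a cost-aware acquisition function for evaluating part of a network. Ye et al. (2026) give conditions under which the inner output of a two-stage composite with known outer map leaves the posterior of the objective unchanged. Neither gives minimax rates. Juditsky et al. (2009) study regression of a two-layer composite with hidden inner layer, and Danhofer et al. (2025) ask how much intermediate supervision is needed in compositional learning. We are not aware of earlier minimax bounds that depend on which layers are observed.

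### 1.2 Contributions

- We bound the query complexity of an optimistic algorithm for every set of observed layers, with constants independent of the depth (Theorem 1).
- For scalar chains, we give a sharper method that searches the level sets of a hidden first layer (Theorem 2).
- We prove algorithm-independent lower bounds for each run of hidden layers (Theorem 3).
- We deduce how many layers must be observed (Theorem 4), and the best use of a fixed budget in scalar chains (Theorem 5).

| Hidden width | Number of observed layers | Placement |
|---|---|---|
| $p=1$, $d\ge2$, $\nu<2$ | $0$ | none |
| $p<d$ | at most $1+p\nu/(d-p)$ | first layer, then evenly spaced |
| $p=d$ | $\log m/\log\frac{\nu}{\nu-1}+O(1)$ | geometrically spaced |
| $d<p<2d$ | $\Omega(\log m)$ | open |
| $p\ge 2d$ | $\Theta(m)$ | bounded gaps in the later layers |

*Table 1: Observed layers needed to match full feedback within a constant factor at every accuracy.*

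Our results concern the number of queries, and we make no claim of computational efficiency. The lower bounds require the RKHS norm bound to exceed a constant that depends on $L$ but not on $m$.

## 2 Problem Setup

### 2.1 Network Structures

Fix $d,p\ge1$, a non-integer $\nu>1$, $L>1$, and $B>0$. The objective on $\mathcal X=[0,1]^d$ is
$$g=f^{(m)}\circ\cdots\circ f^{(1)},\qquad f^{(i)}:\mathbb R^{d_i}\to\mathbb R^{d_{i+1}},$$
where $d_1=d$, $d_2=\dots=d_m=p$, and $d_{m+1}=1$. Every layer is *admissible*: it is $L$-Lipschitz on $\mathbb R^{d_i}$ in the Euclidean norm, and has norm at most $B$ in the RKHS of $k_{\text{Matérn}}\mathbf I$ with smoothness $\nu$. These are the multi-output chains of Li & Scarlett (2024) with constant hidden width, and $p=1$ gives their (scalar) chains.

On $\mathbb R^n$, the Matérn RKHS is the Sobolev space $H^{\nu+n/2}$ with an equivalent norm (Wendland, 2004), and it embeds in the Hölder space $C^\nu$. Every layer output has Euclidean norm at most $B$. We write
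$$q=\lfloor\nu\rfloor,\qquad \rho=1-1/\nu .$$
The constants $c,C$, and those implied by $O,\Omega,\Theta$, depend only on $(d,p,\nu,L,B)$ and the lengthscale unless stated otherwise.

### 2.2 Observed Layers

A set $S=\{b_1<\dots<b_k\}\subseteq[m-1]$ is fixed in advance, and we put $b_0=0$ and $b_{k+1}=m$. A query $x_t$ reveals $g(x_t)$ and the outputs of the layers in $S$. Thus it reveals the input and output of each *block*
$$F_j=f^{(b_j)}\circ\cdots\circ f^{(b_{j-1}+1)},\qquad j\in[k+1].$$
The regret in round $t$ is $r_t=\max_{\mathcal X}g-g(x_t)$. We use two performance measures.

- **Query complexity:** For $\epsilon\in(0,\frac14]$, $T_S(\epsilon)$ is the least $T\ge1$ such that some randomized algorithm with $T$ queries returns a point of expected simple regret at most $\epsilon$ on every network. We write $T_{\rm full}=T_{[m-1]}$.
- **Observation number:** $S$ is *$K$-sufficient* if $T_S(\epsilon)\le K\,T_{\rm full}(\epsilon)$ for all $\epsilon\in(0,\frac14]$. The least size of a $K$-sufficient set is $k^*(m,K)$.

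### 2.3 Block Costs

Let $U=(L^m/\epsilon)^{1/\nu}$. For $0\le a<b\le m$, define
$$N(a,b)=L^{b-a}\Big(\frac{L^{m-b}}{\epsilon}\Big)^{1/\nu}=L^{\rho b-a}\,U. \tag{1}$$
This is the inverse of the resolution at which a block with layers $a+1,\dots,b$ must be explored. Its cost is
$$M(a,b)=\min\big\{N(a,b)^p,\ (L^aN(a,b))^d\big\}\quad(a\ge1),\qquad M(0,b)=N(0,b)^d .$$
We abbreviate $N_j=N(b_{j-1},b_j)$ and $M_j=M(b_{j-1},b_j)$.

## 3 Optimistic Algorithm and Regret Bounds

Our first algorithm applies optimism over whole networks, in the spirit of Russo & Van Roy (2013) and Xu et al. (2023).

> **Algorithm 1.** For $t=1,2,\dots$:
> 1. Among all admissible networks $\tilde g$ that agree with the observations so far, and all $x\in\mathcal X$, choose $(\tilde g_t,x_t)$ maximizing $\tilde g(x)$.
> 2. Query $x_t$.
>
> Return the best queried point.

The maximum exists by the Arzelà–Ascoli theorem and the weak compactness of RKHS balls.

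**Theorem 1 (Upper bound for any observed set).** *Let $\beta=\nu/(\nu+\max\{d,p\})$. For all $m$, $S$, and $\epsilon\in(0,\frac14]$, both $T_S(\epsilon)$ and the number of rounds of Algorithm 1 with $r_t>\epsilon$ are*
$$O\Big(\Big(\sum_{j=1}^{k+1}M_j^\beta\Big)^{1/\beta}\Big).$$

See Appendix B for the proof. A block need not lie in the RKHS ball of its layers, so we work with its Hölder norm instead of a posterior variance.

## 4 Level-Set Based Method for Chains

When $p=1$ and $d\ge2$, the cost $M_1=N_1^d$ is too pessimistic. The first block depends on $x$ only through the scalar $f^{(1)}(x)$, so it suffices to meet each level set of $f^{(1)}$ once. Although $f^{(1)}$ may be hidden, a fixed dyadic network of segments and small cubes meets all of them. Appendix C constructs the resulting family $\mathcal E$ of cells.

> **Algorithm 2.**
> 1. On each cell $E\in\mathcal E$, query an equispaced tensor grid with $q^2+1$ points per direction, and interpolate $F_1$ by a polynomial of degree at most $q^2$ in each coordinate.
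> 2. Query a maximizer and a minimizer of each interpolant on its cell. Let $x^+$ and $x^-$ be the queried points with the largest and smallest values of $F_1$.
> 3. Run Algorithm 1 with $\mathcal X$ replaced by the segment $[x^-,x^+]$.

**Theorem 2 (Upper bound for chains).** *Let $p=1$ and $d\ge2$. For all $m$, $S$, and $\epsilon\in(0,\frac14]$, Algorithm 2 attains simple regret at most $\epsilon$ using*
$$O\Big(U^d+\Lambda N_1^{d/2}+\sum_{j=2}^{k+1}N_j\Big)$$
*queries, where $\Lambda=\log(2N_1)$ if $d=2<\nu$, and $\Lambda=1$ otherwise.*

See Appendix C for the proof. The exponent $d/2$ arises because a smooth function is flat to second order near an interior extremum, which is where its level sets are smallest.

## 5 Algorithm-Independent Lower Bounds

**Theorem 3 (Lower bounds).** *There is a constant $B_0$, depending only on $(d,p,\nu,L)$ and the lengthscale, such that the following hold for all $B\ge B_0$, $m$, $S$, and $\epsilon\in(0,\frac14]$.*

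*(a) $T_S(\epsilon)=\Omega(U^d)$.*

*(b) Suppose that $p\le d$ or $p\ge2d$. If $1\le a<b\le m$ and no element of $S$ lies strictly between $a$ and $b$, then $T_S(\epsilon)=\Omega(M(a,b))$.*

*(c) $T_S(\epsilon)=\Omega(N_1^{d/2})$. If $p\ge d$, then $T_S(\epsilon)=\Omega(N_1^d)$.*

See Appendix D for the proof. Part (a) is the amplified needle of Li & Scarlett (2024), which builds on Bull (2011), with exactly linear amplifiers. For (b) and (c), we place the needle at the end of a hidden run and use the hidden layers to narrow it. When $p\ge2d$, the preceding layers wind the input cube into a product of spirals, creating many places to hide the needle. This winding is a smooth relative of the folding construction of Telgarsky (2016).

## 6 Comparison of Bounds

From now on, $B\ge B_0$. When $p=d$ or $p\ge2d$, Theorems 1 and 3 determine $T_S(\epsilon)$ as $\max_jM_j$ up to a factor polynomial in $k+1$. For chains with $d\ge2$, Theorems 2 and 3 determine it as
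$$\max\{U^d,\ N_1^{d/2},\ N_2,\dots,N_{k+1}\}$$
up to a factor $O(k+\Lambda)$. For well-chosen sets the sums have boundedly many terms or are geometric, and the bounds agree up to constants.

**Theorem 4 (Number of observed layers).** *Fix a sufficiently large constant $K$, and let implied constants depend on $K$. As $m\to\infty$:*

*(i) If $p<d$, then $k^*(m,K)\le 1+p\nu/(d-p)$.*

*(ii) If $p=d$, then*
$$k^*(m,K)=\frac{\log m}{\log\frac{\nu}{\nu-1}}+O(1),$$
*and the set $\{\lfloor\rho^{-j}\rfloor+j: j\ge1\}\cap[m-1]$ is $K$-sufficient.*

*(iii) If $d<p<2d$, then $k^*(m,K)=\Omega(\log m)$.*

*(iv) If $p\ge2d$, then $k^*(m,K)=\Theta(m)$.*

For chains, we can also identify the value of each additional observed layer.

**Theorem 5 (Fixed budget for chains).** *Let $p=1$ and $\kappa=\max\{1,d/2\}$. For fixed $k\ge0$ and $\epsilon\in(0,\frac14]$,*
$$\lim_{m\to\infty}\frac1m\log_L\min_{|S|\le k}T_S(\epsilon)=\theta_k:=\max\Big\{\frac d\nu,\ \frac{1}{\kappa^{-1}+\rho+\rho^2+\dots+\rho^k}\Big\}.$$
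*Suppose further that $d\ge3$, or that $d=2$ and $\nu$ is rational. Then for every sufficiently large fixed $K$ and all large $m$,*
$$k^*(m,K)=\min\Big\{k\ge0:\ \rho+\rho^2+\dots+\rho^k\ge\frac{\nu-2}{d}\Big\}.$$

Both theorems are proved in Appendix E.

**Remark 1.** With no intermediate outputs, the exponent for chains is $\theta_0=\max\{d/\nu,\,d/2,\,1\}$, compared with $d/\nu$ under full feedback. For $d\ge2$, the Matérn-$3/2$ class therefore needs no intermediate output. The Matérn-$5/2$ class needs exactly one, and that output reduces the complexity from $L^{(d/2+o(1))m}$ to $L^{(2d/5+o(1))m}$.

**Remark 2.** Placement matters. For $d=p=1$, spacing $k$ outputs evenly loses a factor $\Omega(L^{\rho m/(k+1)})$ by Theorem 3(c). Even spacing thus needs $\Omega(m)$ outputs to do what geometric spacing does with $O(\log m)$.

**Remark 3.** For the sets constructed in Theorem 4(i) and (ii), Algorithm 1 has $O((L^m/\epsilon)^{d/\nu})$ rounds with $r_t>\epsilon$, for all $\epsilon$ simultaneously. Integrating over $\epsilon\le2B$ gives cumulative regret $O(\min\{T,L^mT^{1-\nu/d}\})$ for $d>\nu$, and $O(\min\{T,L^{md/\nu}\})$ for $d<\nu$. Applying Theorem 3(a) to a uniformly chosen queried point shows that full feedback cannot improve either rate.

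## 7 Conclusion

The number of intermediate outputs needed for optimal performance is bounded, logarithmic, or linear in the depth, according to the width of the cascade. The exact order for $d<p<2d$ remains open, because our winding construction uses two hidden coordinates per input coordinate. Integer smoothness and noisy observations are also left open.

# Appendix

## A Auxiliary Lemmas

**Lemma 1 (Smoothness of blocks).** *A composition of $n\ge1$ consecutive admissible layers has $C^\nu$ norm at most $CL^{n\nu}$, with $C$ independent of $n$.*

*Proof.* Write $|G|_s=\sup\|D^sG\|$ for $s\in[q]$, and let $|G|_\nu$ be the $(\nu-q)$-Hölder seminorm of $D^qG$. Let $G_n(z)$ be the composition of the first $n$ of the layers, evaluated at $L^{-n}z$. Then $G_0$ is the identity, $|G_n|_1\le1$, and $G_n(z)=f(G_{n-1}(z/L))$ for an admissible $f$.

We bound $\sup_n|G_n|_s$ successively for $s=2,\dots,q$ and then $s=\nu$. For integer $s$, the chain rule expresses $D^s(f\circ G)$ as $Df(G)D^sG$ plus terms involving only lower derivatives of $G$. Since $\|Df\|\le L$, the induction hypothesis gives
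$$|G_n|_s\le L^{-s}\big(L|G_{n-1}|_s+C\big).$$
The same inequality holds for $s=\nu$. To see this, apply the product rule for Hölder seminorms to $D^q(f\circ G)$. All factors are uniformly bounded, and all except $D^qG$ have uniformly bounded Hölder seminorm.

Since $L^{1-s}<1$, the recursion stays bounded. Undoing the scaling proves the lemma. ∎

The next lemma bounds a noise-free eluder dimension (Russo & Van Roy, 2013) of a Hölder ball without a logarithmic loss. It uses the Remez inequality of Brudnyi & Ganzburg (1973): for a polynomial $P$ of degree at most $q$, a cube $R\subset\mathbb R^n$, and a measurable $E\subseteq R$ of positive volume,
$$\sup_R|P|\le\big(4n|R|/|E|\big)^q\sup_E|P|. \tag{2}$$

**Lemma 2 (Counting large errors).** *Let $z_1,\dots,z_T$ lie in a fixed cube of $\mathbb R^n$. Suppose that $\|u_t\|_{C^\nu}\le1$, that $u_t(z_s)=0$ for $s<t$, and that $\|u_t(z_t)\|>\lambda$ for all $t$. Then $T=O(\lambda^{-n/\nu})$. Moreover, for $\lambda<1$, any ball of radius $\lambda^{1/\nu}$ contains $O(\log(2/\lambda))$ of the points.*

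*Proof.* Projecting $u_t$ onto the direction of $u_t(z_t)$ and rescaling, we may assume that $u_t$ is scalar, the cube is $[0,1]^n$, and $\lambda<1$. On a cube of side $s$, each $u_t$ is within $C_1s^\nu$ of a Taylor polynomial of degree $q$, where $C_1\ge1$. Let $D$ be the dimension of the space of such polynomials.

Take the largest $h=2^{-J}$ with $\delta:=C_1h^\nu\le2^{-D-3}\lambda$, and partition the cube into dyadic cells of side $h$. For a visited cell $Q$, put
$$I_Q=\{t:z_t\in Q\},\qquad A_Q=\delta^{-1}\max_{t\in I_Q}\sup_Q|u_t|,$$
and let $t_Q$ attain this maximum.

*Step 1: $|I_Q|\le D\log_2(A_Q+1)$.* For $t\in I_Q$, let $V_t$ be the symmetric convex body of polynomials satisfying $\sup_Q|P|\le(A_Q+1)\delta$ and $|P(z_s)|\le\delta$ for all earlier $s\in I_Q$. Let $V_t'$ be its subset on which also $|P(z_t)|\le\delta$.

The Taylor polynomial $P_t$ of $u_t$ lies in $V_t$, and $|P_t(z_t)|>2^{D+2}\delta$. The sets
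$$\tfrac12V_t'+i\,2^{-D-2}P_t,\qquad i=0,\dots,2^{D+1},$$
lie in $V_t$ by convexity, and evaluation at $z_t$ shows that they are disjoint. Hence $|V_t'|\le|V_t|/2$. All these bodies contain $\{P:\sup_Q|P|\le\delta\}$, which proves the claim. Since $A_Q\le1/\delta$, the last assertion of the lemma follows.

*Step 2: few cells have large $A_Q$.* For $0\le l\le J$ and $H=2^l$, call $Q$ *$l$-large* if $A_Q>2H^{\nu+1}$. Fix a dyadic cube $R$ of side $Hh$ that contains such a cell, and take the one with the latest $t_Q$. Then $u_{t_Q}$ has a zero in every other $l$-large cell of $R$.

Its Taylor polynomial $P$ on $R$ has error at most $H^\nu\delta$, so $\sup_R|P|\ge H^{\nu+1}\delta$. At those zeros, therefore, $|P|\le H^{-1}\sup_R|P|$. Markov's inequality $\|\nabla P\|\le C(Hh)^{-1}\sup_R|P|$ gives $|P|\le CH^{-1}\sup_R|P|$ throughout their cells. By (2), $R$ contains $O(H^{n-1/q})$ cells that are $l$-large. In total there are $O(h^{-n}2^{-l/q})$ such cells.

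No cell is $J$-large, because $A_Q\le h^{-\nu}$. Grouping cells by the first $l$ for which they are not $l$-large, Step 1 yields
$$T\le Ch^{-n}\sum_{l\ge0}(l+1)2^{-l/q}=O(\lambda^{-n/\nu}).\qquad∎$$

## B Analysis of Algorithm 1 (Proof of Theorem 1)

Let $\tilde F_{j,t}$ be the blocks of $\tilde g_t$, and let $z_{j,t}$ be the true input to block $j$ in round $t$. Define
$$u_{j,t}=\tilde F_{j,t}-F_j,\qquad e_{j,t}=L^{m-b_j}\|u_{j,t}(z_{j,t})\|.$$
Replace the blocks of $\tilde g_t$ by the true blocks one at a time, starting with the first. The $j$-th replacement changes the output at $x_t$ by at most $e_{j,t}$, because the remaining layers of $\tilde g_t$ are $L$-Lipschitz. Optimism then gives
$$r_t\le\tilde g_t(x_t)-g(x_t)\le\sum_je_{j,t}. \tag{3}$$

Agreement with the observations means that $u_{j,t}(z_{j,s})=0$ for $s<t$. By Lemma 1, $\|L^{m-b_j}u_{j,t}\|_{C^\nu}\le C\epsilon N_j^\nu$. For $j\ge2$, Lemma 2 on $[-B,B]^p$ gives
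$$\#\{t:e_{j,t}>\lambda\}\le CN_j^p(\epsilon/\lambda)^{p/\nu}. \tag{4}$$

We can also count in the input space. The function $u_{j,t}\circ F_{j-1}\circ\dots\circ F_1$ is a difference of two compositions of $b_j$ admissible layers, and it vanishes at $x_s$ for $s<t$. Lemmas 1 and 2 give, for every $j$,
$$\#\{t:e_{j,t}>\lambda\}\le C(L^{b_{j-1}}N_j)^d(\epsilon/\lambda)^{d/\nu}. \tag{5}$$

Put $Z=\sum_jM_j^\beta$ and $w_j=M_j^\beta/Z$. By (3), a round with $r_t>\epsilon$ has $e_{j,t}>w_j\epsilon$ for some $j$. Since $\max\{d,p\}/\nu=1/\beta-1$, the number of such rounds is at most
$$C\sum_jM_jw_j^{1-1/\beta}=CZ^{1/\beta}.$$
After one more round than this, the best queried point is $\epsilon$-optimal. ∎

## C Analysis of Algorithm 2 (Proof of Theorem 2)

Write $b=b_1$, $f=f^{(1)}$, and $F_1=\phi\circ f$, where $\phi$ is the identity if $b=1$. For a small constant $c_0\in(0,1)$, set
$$h=c_0/U,\qquad w=c_0/N_1,\qquad s=\min\{\nu,2\},\qquad \eta=\epsilon L^{b-m}.$$
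From (1), $h^\nu\le w\le h$. Let $\delta=2^{-J}$ be the largest power of two not exceeding $\min\{h,w^{1/s}\}$.

### C.1 The Cells

A *level-$l$ segment* joins two points of $2^{-l}\mathbb Z^d\cap\mathcal X$ at $\ell_\infty$-distance $2^{-l}$. The family $\mathcal E$ consists of:

- all dyadic cubes of side $\delta$, together with their faces of every dimension;
- for $0\le l\le J$, the pieces obtained by cutting each level-$l$ segment into $\lceil2^{-ls}/w+2^{-l}/h\rceil$ equal parts.

Since $d\ge2$ and $\delta\le h$,
$$|\mathcal E|\le C\delta^{-d}+\frac Cw\sum_{l=0}^J2^{l(d-s)}.$$
If $d>s$, the last term is $O(\delta^{s-d}/w)=O(\delta^{-d})$. Otherwise $d=2<\nu$, and it is $O(w^{-1}\log(2/w))$ because $\delta\ge w/2$.

For $\nu<2$ we have $w^{1/s}\ge h$, so $\delta^{-d}=O(U^d)$. For $\nu>2$ we have $\delta^{-d}=O(U^d+N_1^{d/2})$. Steps 1 and 2 of the algorithm therefore use $O(U^d+\Lambda N_1^{d/2})$ queries.

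### C.2 Meeting Every Level Set

Call a cell *tame* if $f$ oscillates by at most $C_2w$ on it, where $C_2$ is a large constant independent of $c_0$. We claim that $f$ takes every value of $f(\mathcal X)$ on a tame cell.

Let $y$ be a maximizer or minimizer of $f$ on $\mathcal X$, and let $\Phi$ be the smallest face of $\mathcal X$ containing $y$, possibly $\mathcal X$ itself. The derivatives of $f$ along $\Phi$ vanish at $y$. At $x\in\Phi$ they are therefore $O(\|x-y\|^{s-1})$.

The points $y_l=2^{-l}\lfloor2^ly\rfloor$ lie in $\Phi$. For $1\le l\le J$, the segment $[y_{l-1},y_l]$ is either a point or a level-$l$ segment, and it lies within $O(2^{-l})$ of $y$. On each of its pieces, the oscillation of $f$ is at most
$$C\,2^{-l(s-1)}\cdot\frac{2^{-l}}{2^{-ls}/w}=Cw.$$
The points $y_J$ and $y$ lie in a common dyadic cube of side $\delta$, or a face of one, contained in $\Phi$. There the oscillation is $O(\delta^s)=O(w)$. Finally, any two vertices of $\mathcal X$ are joined by a level-$0$ segment, all of whose pieces are tame.

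The tame cells thus contain a path from a minimizer of $f$ to a maximizer. The intermediate value theorem proves the claim. In particular, $F_1$ attains its maximum and its minimum on tame cells.

### C.3 Interpolation and the Final Step

Let $E$ be tame and $x_0\in E$. Let $P$ be the degree-$q$ Taylor polynomial of $f$ at $x_0$, and $Q$ that of $\phi$ at $f(x_0)$. Every cell has diameter at most $\sqrt d\,h$. Hence, on $E$,
$$|f-P|=O(h^\nu),\qquad |P-f(x_0)|=O(w).$$
The Lipschitz property and Lemma 1 give
$$|F_1-Q\circ P|\le|\phi\circ f-\phi\circ P|+|\phi\circ P-Q\circ P|\le CL^bh^\nu+CL^{b\nu}w^\nu\le Cc_0^\nu\eta,$$
with $C$ independent of $c_0$.

The polynomial $Q\circ P$ has degree at most $q^2$, and the interpolation operator has bounded norm. For small $c_0$, the interpolant is therefore within $\eta/4$ of $F_1$ on every tame cell. The algorithm need not know which cells are tame, since Step 2 compares true values. We obtain
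$$F_1(x^+)\ge\max F_1-\eta/2,\qquad F_1(x^-)\le\min F_1+\eta/2 .$$
By continuity, every value of $F_1$ is within $\eta/2$ of a value taken on $I=[x^-,x^+]$. Hence $\max_Ig\ge\max_{\mathcal X}g-\epsilon/2$.

On $I$, every block has a one-dimensional input, so (4) holds with $p=1$ for all $j\ge1$. By (3), the number of rounds with regret above $\epsilon/2$ relative to $\max_Ig$ is at most
$$\frac2\epsilon\sum_j\sum_t\min\{e_{j,t},\epsilon\}\le\frac C\epsilon\sum_j\int_0^\epsilon N_j(\epsilon/\lambda)^{1/\nu}\,d\lambda=O\Big(\sum_jN_j\Big).$$
Since $N_1\le N_1^{d/2}$, the theorem follows. ∎

## D Lower Bounds (Proof of Theorem 3)

### D.1 Admissible Layers

**Lemma 3 (Cutoff).** *Let $\phi$ be smooth and $L$-Lipschitz on $\mathbb R^n$, and let $R\ge\max\{1,\|\phi(0)\|\}$. There is an $L$-Lipschitz map that agrees with $\phi$ on the ball of radius $R$, and whose RKHS norm is bounded in terms of $R$ and finitely many derivatives of $\phi$ on the ball of radius $2R$.*

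*Proof.* Choose a smooth $\tau:[0,\infty)\to[0,2R]$ with $\tau(s)=s$ on $[0,R]$, $|\tau'|\le1$, and $\tau=0$ on $[4R,\infty)$. The map $\pi_R(z)=\tau(\|z\|)z/\|z\|$ is smooth and $1$-Lipschitz. Choose a smooth $\chi$ with $\chi=0$ on $[0,4R]$, $\chi=1$ on $[6R,\infty)$, and $|\chi'|\le1/R$.

The map $\phi(\pi_R(z))-\chi(\|z\|)\phi(0)$ is smooth and supported in the ball of radius $6R$, which bounds its Sobolev norm. At each point at most one of its two terms has a nonzero derivative, so it is $L$-Lipschitz. ∎

Except for the needle, all maps below have uniformly bounded derivatives on bounded sets, and are evaluated only in a ball whose radius depends on $(d,p,L)$. Lemma 3 turns them into admissible layers for $B\ge B_0$.

For the needle, fix a smooth $L$-Lipschitz $\psi:\mathbb R^n\to[0,1]$ that has $\psi(0)=1$ and vanishes outside the open unit ball. This is possible because $L>1$. For $\eta\le1$, the function $\psi_\eta(z)=\eta\,\psi(z/\eta^{1/\nu})$ is $L$-Lipschitz. Scaling its Fourier transform gives $\|\psi_\eta\|_{H^{\nu+n/2}}\le\|\psi\|_{H^{\nu+n/2}}$, so it is admissible too.

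### D.2 Hiding a Needle

**Lemma 4 (Hidden needle).** *Suppose that no element of $S$ lies strictly between $a$ and $b$, and that $a\ge1$, $b=1$, or $p\ge d$. Let $\Pi$ be a composition of $a$ admissible layers, with $\Pi(\mathcal X)$ contained in the ball of radius $2(d+p)$. If $\Pi(\mathcal X)$ contains $V$ points that are $c/N(a,b)$-separated, then $T_S(\epsilon)=\Omega(V)$.*

*Proof.* Write $N=N(a,b)$. By a volume argument, we can retain $V'=\Omega(V)$ points that are $8L^2/N$-separated.

Let $A(z)=\alpha(\|z\|)z/\|z\|$, where $\alpha$ is smooth, $\alpha(s)=Ls$ on $[0,1]$, $0\le\alpha'\le L$, and $\alpha\le2L$. This map is $L$-Lipschitz and fixes $0$, and its iterates satisfy
$$\|A^n(z)\|\ge\min\{1,L^n\|z\|\}. \tag{6}$$

Put $\eta=4\epsilon L^{b-m}\le1$, and let $\mathbf e_1$ denote the first basis vector of the appropriate dimension. For each retained point $v$, extend $\Pi$ to a network $g_v$ as follows.

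- If $b=a+1$, layer $b$ is $z\mapsto\psi_\eta(z-v)\mathbf e_1$.
- If $b\ge a+2$, layer $a+1$ is $z\mapsto z-v$, padded with zeros when $a=0$. Layers $a+2,\dots,b-1$ are $A$, and layer $b$ is $\psi_\eta\mathbf e_1$.
- Every later layer is $z\mapsto Lz_1\mathbf e_1$.

Then $\max g_v=4\epsilon$. By (6), layer $b$ and all later layers output zero outside
$$E_v=\{x:\|\Pi(x)-v\|<4L^2/N\}.$$
These sets are disjoint. Outside $E_v$, the feedback is a fixed function of $x$ that does not depend on $v$, since the layers strictly between $a$ and $b$ are hidden.

Fix the algorithm's random seed and run it on this fixed feedback. Its $T$ queries and its returned point meet at most $T+1$ of the sets $E_v$. For every other $v$, it behaves identically on $g_v$ and incurs regret $4\epsilon$. Averaging over $v$ and the seed, success requires
$$4\epsilon\big(1-(T+1)/V'\big)\le\epsilon.$$
Since $T\ge1$, this gives $T\ge3V'/8$. ∎

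### D.3 Hard Prefixes for Wide Networks

**Lemma 5 (Winding).** *Let $p\ge2d$, $a\ge1$, and $0<r\le1$. There is a composition $\Pi$ of $a$ admissible layers such that $\Pi(\mathcal X)$ lies in the ball of radius $2(d+p)$ and contains $\Omega(\min\{r^{-p},(L^a/r)^d\})$ points that are $cr$-separated.*

*Proof.* Write $p=2d+n$, and write the hidden state as $(\zeta,y)\in\mathbb C^d\times\mathbb R^n$. If $a\le n$, then $L^a=O(1)$ and an isometric embedding of $\mathcal X$ suffices. Assume $a>n$.

*Winding layers.* The first layer is $1$-Lipschitz and sets $y=0$ and $\zeta_i=\frac14(2+\sin x_i)e^{\mathrm ix_i}$. Starting from $R_1=\frac14$ and $\omega_1=1$, define
$$\mu_l=\lfloor4LR_l\rfloor,\qquad R_{l+1}=LR_l/\mu_l,\qquad\omega_{l+1}=\mu_l\omega_l.$$
By induction, $R_l\in[\frac14,\frac12)$, $1\le\mu_l\le2L$, and $R_l\omega_l=L^{l-1}/4$. Thus $\omega_l=\Theta(L^l)$.

Let $W_1(\zeta)=L\zeta$. For an integer $\mu\ge2$, let
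$$W_\mu(se^{\mathrm i\vartheta})=(L/\mu)\,\varphi(s)\,e^{\mathrm i\mu\vartheta}.$$
Here $\varphi$ is smooth, vanishes near $0$, equals $s$ for $s\ge\frac12$, and satisfies $0\le\varphi(s)\le s$ and $|\varphi'|\le2$. The singular values of $DW_\mu$ are $L|\varphi'|/\mu$ and $L\varphi(s)/s$, so $W_\mu$ is $L$-Lipschitz. Applying $W_{\mu_1},\dots,W_{\mu_{l-1}}$ coordinatewise produces
$$\zeta_i=R_l(2+\sin x_i)\,e^{\mathrm i\omega_lx_i}\qquad(x\in\mathcal X).$$

Stop at the largest $l\le a-n$ with $\omega_l\le r^{-1-n/d}$. For $j=0,\dots,n$, let $\xi_j$ be the largest frequency used that is at most $r^{-1-j/d}$. Then $\xi_n$ is the final frequency, and
$$\xi_0\le1/r,\qquad \xi_{j-1}\mid\xi_j,\qquad \xi_j/\xi_{j-1}\le2Lr^{-1/d},\qquad \xi_n=\Omega(\min\{L^a,r^{-1-n/d}\}).$$

*The points.* Let $H=\lceil1/r\rceil$. By the pigeonhole principle, there are angles $\alpha_1,\dots,\alpha_n$ and a set $\mathcal D\subseteq[0,1]\cap\frac{2\pi}{\xi_nH}\mathbb Z$ of size $\Omega(\xi_n/r)$ such that
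$$\xi_{j-1}x-\alpha_j\in[-\tfrac12,\tfrac12]\pmod{2\pi}\qquad\text{for all }x\in\mathcal D,\ j\in[n].$$
The set $\mathcal D^d$ has the required size. It remains to make its image separated.

*Recording layers.* Put $\sigma=r^{1/d}/(8L)$. For each $j\in[n]$, at a stage where the frequency is $\xi_{j-1}$, insert one layer that adds
$$c_1\sum_{i=1}^d\sigma^{i-1}\sin(\arg\zeta_i-\alpha_j)$$
to $y_j$ and changes nothing else. Each sine is smoothly cut off inside $|\zeta_i|<\frac12$. For a small constant $c_1$, this layer has Lipschitz constant $1+O(c_1)\le L$. Pad with identity layers to reach length $a$.

*Separation.* Suppose that $x,x'\in\mathcal D^d$ have images within $c_2r$, for a small constant $c_2$. Comparing the moduli of the $\zeta_i$ gives $\|x-x'\|=O(c_2r)$. Comparing their arguments shows that each $\xi_n(x_i-x_i')$ is within $O(c_2r)$ of $2\pi\mathbb Z$. It is also a multiple of $2\pi/H$, so $\xi_n(x-x')\in2\pi\mathbb Z^d$.

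Assume inductively that $\xi_j(x-x')\in2\pi\mathbb Z^d$, and set
$$\Delta_i=\sin(\xi_{j-1}x_i-\alpha_j)-\sin(\xi_{j-1}x_i'-\alpha_j).$$
The two angles lie in $[-\frac12,\frac12]$ modulo $2\pi$ and differ by a multiple of $2\pi\xi_{j-1}/\xi_j$. Either they coincide, or $|\Delta_i|\ge r^{1/d}/L=8\sigma$. If $i$ is the first index of the latter kind, then
$$|y_j-y_j'|\ge c_1\sigma^{i-1}(8\sigma-4\sigma)\ge4c_1\sigma^d>c_2r,$$
which is a contradiction. Hence $\xi_{j-1}(x-x')\in2\pi\mathbb Z^d$.

We conclude that $\xi_0(x-x')\in2\pi\mathbb Z^d$. Since $\xi_0\|x-x'\|=O(c_2)$, this forces $x=x'$. ∎

### D.4 Completing the Proof

For (a), apply Lemma 4 with $(a,b)=(0,1)$ and a grid in $\mathcal X$.

For (b) with $p\le d$, let $\Pi$ be a coordinate projection followed by identity layers. Its image is $[0,1]^p$, which gives $\Omega(N(a,b)^p)$ points. For $p\ge2d$, use Lemma 5 with $r=1/N(a,b)$.

For (c) with $p\ge d$, apply Lemma 4 with $(a,b)=(0,b_1)$. For the bound $\Omega(N_1^{d/2})$, part (a) covers $b_1=1$. When $b_1\ge2$, repeat the construction of Lemma 4 with $(a,b)=(0,b_1)$ and first layer
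$$x\mapsto\big(\sqrt{1+\|x-v\|^2}-1\big)\mathbf e_1 .$$
This map is $1$-Lipschitz, vanishes at $v$, and has norm at least $c\|x-v\|^2$ on $\mathcal X$. By (6), the needle is visible only within $O(N_1^{-1/2})$ of $v$. There are $\Omega(N_1^{d/2})$ choices of $v$ for which these neighborhoods are disjoint, and the rest of the argument is unchanged. ∎

## E Number and Placement of Observed Layers

### E.1 Proof of Theorem 4

**(i)** Let $n=\lceil(d-p)m/(p\nu)\rceil$, and observe layer $1$ and all multiples of $n$ below $m$. Then $|S|\le1+p\nu/(d-p)$ and $M_1=O(U^d)$. Since $U\ge L^{m/\nu}$, the other blocks satisfy
$$N_j\le L^nU\le LU^{d/p}.$$
Theorem 1 gives $T_S=O(U^d)$, and Theorem 3(a) gives $T_{\rm full}=\Omega(U^d)$.

**(ii)** The stated set has at most $\log_{1/\rho}m$ elements. It satisfies $\rho b_j-b_{j-1}\le2-j/\nu$ for all $j$, including the last block, which is truncated at $m$. By (1), $M_j\le L^{d(2-j/\nu)}U^d$. Theorem 1 gives $T_S=O(U^d)$, so both $T_S$ and $T_{\rm full}$ are $\Theta(U^d)$.

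Conversely, if $S$ is $K$-sufficient, Theorem 3 gives $N_j^d=O(U^d)$. That is, $\rho b_j-b_{j-1}\le C$ for every $j$. Multiplying by $\rho^{j-1}$ and summing gives $\rho^{k+1}m\le C\nu$, as required.

**(iii)** Fix $\epsilon=\frac14$. For $0\le a<m$, let $V_a$ be the largest size of a $1/N(a,a+1)$-separated subset of $\Pi(\mathcal X)$, over all compositions $\Pi$ of $a$ admissible layers. Let $a^*$ maximize $V_a$. Since $V_0=\Omega(L^{md/\nu})$ and $V_a=O(L^{p(m-a)/\nu})$, we have $m-a^*=\Omega(m)$.

Under full feedback, (3) shows that a round with $r_t>\epsilon$ has $e_{a+1,t}>\epsilon/m$ for some $a$. The inputs to layer $a+1$ are covered by $V_a$ balls of radius $1/N(a,a+1)$. Apply the last assertion of Lemma 2 with $\lambda=1/(CmN(a,a+1)^\nu)$. Each of these balls then accounts for $m^{O(1)}$ such rounds, so
$$T_{\rm full}\le m^{O(1)}V_{a^*}. \tag{7}$$

Take $\Pi$ attaining $V_{a^*}$, and put $r=1/N(a^*,a^*+1)$. Its image is connected. For any $H\ge1$, it therefore contains points at each distance $0,r/H,2r/H,\dots$ up to $r/3$ from each of the $V_{a^*}$ separated points. This gives $\Omega(HV_{a^*})$ points that are $r/(3H)$-separated.

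A constant fraction of these lie in one unit ball, centered at some $z_0$. Append the layer $z\mapsto\pi_1(z-z_0)$ from Lemma 3, padded with zeros if $a^*=0$, followed by identity layers. This preserves their separation and puts the whole image in the ball of radius $2$.

Let $a_0=a^*+1<a_1<\dots<a_{k'+1}=m$, where $a_1,\dots,a_{k'}$ are the observed layers beyond $a_0$. Whenever
$$H=rN(a_{j-1},a_j)=L^{\rho(a_j-a_0)-(a_{j-1}-a_0)-1}$$
is at least $1$, Lemma 4 gives $T_S=\Omega(HV_{a^*})$. By (7), a $K$-sufficient set thus satisfies
$$\rho(a_j-a_0)-(a_{j-1}-a_0)\le C\log m$$
for every $j$. Summing as in (ii) gives $\rho^{k'+1}(m-a_0)=O(\log m)$. Hence $k'=\Omega(\log m)$.

**(iv)** Let $\gamma=(p-d)/(p-d+d\nu)\in(0,1)$, and fix an integer $a$ with $\gamma(m+\log_L4)\le a<m$. We choose the accuracy so that layer $a$ is the hardest. Set
$$\epsilon=L^{m-a/\gamma}\le\tfrac14,\qquad W=L^{-a/\nu}U .$$
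Then $W^p=(L^aW)^d$. Under full feedback $N_j=L^{1-j/\nu}U$, so
$$M_j\le L^{-d\rho(a-j)}W^p\quad(j\le a),\qquad M_j\le L^{p-p(j-a)/\nu}W^p\quad(j>a).$$
Both sides decay geometrically away from $a$, and Theorem 1 gives $T_{\rm full}(\epsilon)=O(W^p)$.

Suppose that $a+n\le m$ and that no layer strictly between $a$ and $a+n$ is observed. Since $N(a,a+n)=L^{\rho n}W$, Theorem 3(b) gives $T_S(\epsilon)=\Omega(L^{d\rho n}W^p)$. For a $K$-sufficient set, this forces $n=O(1)$. The conclusion holds for every $a$ in an interval of length $(1-\gamma)m-O(1)$, so $|S|=\Omega(m)$. The bound $k^*\le m-1$ is trivial. ∎

### E.2 Proof of Theorem 5

Put $n_j=\rho b_j-b_{j-1}+m/\nu$, so that $N_j=L^{n_j}\epsilon^{-1/\nu}$. For any set of size $k$, telescoping gives
$$\sum_{j=1}^{k+1}\rho^{j-1}n_j=\rho^{k+1}m+(1-\rho^{k+1})m=m. \tag{8}$$

*Lower bound.* By Theorem 3, $T_S=\Omega(\max\{U^d,N_1^\kappa,N_2,\dots,N_{k+1}\})$. By (8),
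$$\max\{\kappa n_1,n_2,\dots,n_{k+1}\}\ge\frac{m}{\kappa^{-1}+\rho+\dots+\rho^k}.$$
Since $\theta_k$ is non-increasing in $k$, we get $T_S=\Omega(L^{\theta_km})$ whenever $|S|\le k$.

*Upper bound.* Let $\theta>\kappa/\nu$ satisfy $\theta(\kappa^{-1}+\rho+\dots+\rho^k)\ge1$. The choice $\theta=\theta_k$ meets both conditions. Define
$$\rho y_1=(\theta/\kappa-1/\nu)m,\qquad\rho y_j=y_{j-1}+(\theta-1/\nu)m\quad(j\ge2).$$
The $y_j$ are positive and increasing, and the telescoping in (8) shows that $y_{k+1}\ge m$.

Take $S=\{\lceil y_j\rceil:j\in[k]\}\cap[m-1]$. For large $m$, this gives $n_1\le\theta m/\kappa+1$ and $n_j\le\theta m+1$ for the other blocks. Hence $N_1^\kappa$ and all other $N_j$ are $O(U^{\theta\nu})$, uniformly in $\epsilon$. Taking $\theta=\theta_k$, and applying Theorem 1 for $d=1$ or Theorem 2 for $d\ge2$, proves the limit.

*Observation number.* For $d\ge2$, the condition $\theta_k=d/\nu$ is equivalent to $\rho+\dots+\rho^k\ge(\nu-2)/d$. The proof of Theorem 4(i) gives $T_{\rm full}=\Theta(U^d)$.

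If the condition fails, the lower bound makes $T_S/T_{\rm full}$ exponential in $m$ at $\epsilon=\frac14$. If it holds and $\Lambda=1$, the upper bound gives $T_S=O(U^d)$ for all $\epsilon$.

It remains to treat $d=2<\nu$. Here the condition reads $\rho^{k+1}\le\frac12$, and equality is impossible for rational $\nu>2$. We may therefore take $\theta=(1+\rho+\dots+\rho^k)^{-1}\in(1/\nu,2/\nu)$. Then $N_1\log(2N_1)=O(U^2)$, and Theorem 2 again gives $T_S=O(U^d)$. ∎
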